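# On the Storage Needed by a Positive Definite Preconditioner for the Reduced Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, within constant factors, how many bits are needed in the worst case to describe a positive definite preconditioner with which conjugate gradients, in exact arithmetic, halves the error in $T$ steps. Let the matrix be positive definite, of order $m$ and condition number at most $\kappa$. For fixed $\alpha<1/2$, large $\kappa$, and $2\le T\le\min\{\kappa^\alpha,\gamma m\}$, where $\gamma>0$ depends on $\alpha$, the answer has order $m^2\log\kappa/(\log T)^2$. On equality constrained quadratic programs, the lower bound also applies to the initial matrix of every reduced Hessian method that is invariant under linear changes of variables.

**1. Introduction.** Coleman [6] shows that a method for equality constrained optimization can converge superlinearly while approximating only the reduced Hessian $M$, a matrix of order $m$. The approximation $H$ is still dense, and the convergence theorem given there for the Coleman–Conn method [7] asks that it start close to $M$. Large problems call instead for a diagonal, sparse, or limited memory $H$, used as an initial matrix or as a preconditioner. This paper determines how much information about $M$ such a matrix must hold if it is to help in the worst case.

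With no information, conjugate gradients halves the error in $\lceil\sqrt\kappa\,\rceil$ steps. Let $S(m,\kappa,T)$ be the number of bits needed to specify a positive definite $H$ that brings this down to $T$ steps. We allow any encoding and assume exact arithmetic. We prove that

$$c\,\frac{m^2\log\kappa}{(\log T)^2}\le S(m,\kappa,T)\le C\,\frac{m^2\log\kappa}{(\log T)^2}\tag{1}$$

whenever $\kappa\ge\kappa_0$ and $2\le T\le\min\{\kappa^\alpha,\gamma m\}$. Here $0<\alpha<1/2$, the positive constants $c,\gamma,\kappa_0$ depend only on $\alpha$, and $C$ is absolute. Thus, as $\kappa\to\infty$ with $\sqrt\kappa\le m$, no such preconditioner of $o(m^2/\log\kappa)$ bits improves the exponent $1/2$. On the other hand, $O(m^2/\log\kappa)$ bits achieve any fixed positive exponent.

The lower bounds for linear systems in [16], [4], and [9] give the method no prior information about the matrix. The memory lower bounds in [13], [3], and [14] use nonsmooth convex functions, and [13] asks for analogues that bear on smooth problems and quasi-Newton methods. A storage bound for preconditioners in stochastic regression appears in [19]. The difficulty in our setting is that $H$ can help by clustering the spectrum without improving its condition number. This is in fact how the upper bound in (1) is attained.

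Section 2 defines the class of methods. Section 3 proves the lower bound, using a random matrix whose spectrum is very unlikely to be clustered by any given $H$. Section 4 constructs a matching preconditioner. Section 5 applies the results to quasi-Newton methods.

**2. Invariant reduced Hessian methods.** Consider the problem

$$\text{minimize }\{f(\mathbf x):A^{\mathrm T}\mathbf x=\mathbf b\},$$

where $f$ is quadratic and $A$ has full column rank. Let the $m$ columns of $Z$ be a basis for null$(A^{\mathrm T})$, and put $M=Z^{\mathrm T}\nabla^2f\,Z$. We use the following assumptions:

(A₁) $M$ belongs to $\mathcal M=\{M=M^{\mathrm T}:I\preceq M\preceq\kappa I\}$;

(A₂) $H$ is taken from a finite *library* $\mathcal H$ of symmetric positive definite matrices; the choice may depend on $M$ in any way, but not on the starting point;

(A₃) the starting point is feasible and arithmetic is exact.

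Any storage format of $S$ bits defines a library with at most $2^S$ members.

Write the iterates as $\mathbf x_k=\mathbf x_*+Ze_k$. The reduced gradient is $g_k=Me_k$, and we measure the error by $\|e_k\|_M=(e_k^{\mathrm T}Me_k)^{1/2}$. A *method* has the form

$$e_{k+1}=e_0+\Phi_k(H;g_0,\dots,g_k).$$

The maps $\Phi_k$ may also depend on scalars, such as function values and step lengths. The method is *invariant* if, for every nonsingular $\Theta$ and with these scalars held fixed,

$$\Phi_k(\Theta^{\mathrm T}H\Theta;\Theta^{\mathrm T}g_0,\dots,\Theta^{\mathrm T}g_k)=\Theta^{-1}\Phi_k(H;g_0,\dots,g_k).$$

Examples are conjugate gradients preconditioned by $H$, and the BFGS, DFP, SR1, and limited memory BFGS methods with initial matrix $H$.

*Notational note.* Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, not always the same. We write $\Pi_T$ for the real polynomials $p$ of degree at most $T$ with $p(0)=1$.

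LEMMA 1. *For an invariant method, $e_k=p_k(H^{-1}M)e_0$ for some $p_k\in\Pi_k$.*

PROOF. Let $\Theta$ equal $I$ on the span of $H^{-1}g_0,\dots,H^{-1}g_k$ and $-I$ on its $H$-orthogonal complement. Then $\Theta^{\mathrm T}H\Theta=H$ and $\Theta^{\mathrm T}g_i=g_i$. Hence $\Theta$ fixes $\Phi_k$, so $\Phi_k$ lies in that span. The result follows by induction. ∎

Say that $H$ *solves $M$ in $T$ steps* if some $p\in\Pi_T$ satisfies $|p|\le1/2$ on the spectrum of $H^{-1}M$. This holds if and only if preconditioned conjugate gradients halves the error within $T$ steps from every starting point [11]. Indeed, if $\lambda_i$ are the eigenvalues and $\omega$ ranges over probability vectors, the minimax theorem gives

$$\max_\omega\min_{p\in\Pi_T}\sum_i\omega_ip(\lambda_i)^2=\min_{p\in\Pi_T}\max_ip(\lambda_i)^2.\tag{2}$$

We define $S(m,\kappa,T)$ as the least value of $\log_2|\mathcal H|$ for which every $M\in\mathcal M$ is solved in $T$ steps by some $H\in\mathcal H$.

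**3. A lower bound on the storage.** Both halves of the argument use the kernel

$$\varphi(x)=-\log(1-e^{-|x|})=\sum_{n\ge1}\frac{e^{-n|x|}}{n}.$$

It is positive, and on $(0,\infty)$ it is decreasing and convex, with integral $\pi^2/6$.

3.1. *A random reduced Hessian.* Let $Y_0$ be uniformly distributed on $\{I\preceq Y_0\preceq2I\}$. Let $G_t$ solve the Stratonovich equation

$$dG=(2m)^{-1/2}(\circ\,d\mathcal B)\,G,\qquad G_0=Y_0^{1/2},$$

where $\mathcal B$ is an independent $m$-by-$m$ matrix of independent standard Brownian motions. Put $Y_t=G_t^{\mathrm T}G_t$.

Fix a positive definite $H$. Let $\xi(t)$ be the increasing vector of the logarithms of the eigenvalues of $H^{-1}Y_t$. Almost surely $\xi(0)$ lies in the open cone $\mathcal C=\{\xi_1<\dots<\xi_m\}$.

The matrix $G_tH^{-1/2}$ satisfies the same equation as $G_t$. By the theorem of Norris, Rogers, and Williams [17] on its singular values, with time rescaled, $\xi$ remains in $\mathcal C$ and

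$$d\xi_i=\sqrt{2/m}\,dB_i+\frac1{2m}\sum_{j\ne i}\coth\frac{\xi_i-\xi_j}{2}\,dt,$$

where $B$ is a standard Brownian motion in $\mathbf R^m$. Equivalently,

$$d\xi=\Big(v-\frac1m\nabla V(\xi)\Big)dt+\sqrt{2/m}\,dB,\tag{3}$$

where

$$V(\xi)=\sum_{i<j}\varphi(\xi_j-\xi_i),\qquad v_i=\frac{2i-m-1}{2m}.$$

The preconditioner enters (3) only through the initial point. Our estimates will hold for every initial point.

The function $V$ is convex on $\mathcal C$, tends to infinity at the boundary, and satisfies $v^{\mathrm T}\nabla V\le0$. We call the differences $X_{i+1}-X_i$ the *gaps* of a vector $X$. Comparison with an integral shows that

$$V(X)\le\frac{\pi^2m^2}{6t}\quad\text{if all gaps of $X$ are at least }t/m.\tag{4}$$

LEMMA 2. *Let $X'=v-\nabla V(X)/m$ with $X(0)\in\mathcal C$. Then $X(t)$ exists for all $t\ge0$, its gaps are at least $t/m$, and*

$$X_m(t)-X_1(t)\le X_m(0)-X_1(0)+t+2+2\log(1+t).$$

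PROOF. Let $\chi(x)=-\varphi'(x)=1/(e^x-1)$ for $x>0$. Suppose $g=X_{i+1}-X_i$ is a smallest gap, and put $\psi(x)=\chi(x)-\chi(x+g)$. Then

$$m(X_{i+1}-X_i)'=1+2\chi(g)-\sum_{j<i}\psi(X_i-X_j)-\sum_{j>i+1}\psi(X_j-X_{i+1}).$$

Since $\chi$ is convex, $\psi$ is decreasing. Each sum is therefore at most $\sum_{l\ge1}\psi(lg)=\chi(g)$. So the smallest gap grows at rate at least $1/m$, which also gives global existence.

By translation and reflection, it remains to bound $X_m(t)$ when $X_m(0)=0$. Put $P_j=m^{-1}\sum_ie^{jX_i}$. Symmetrizing the sum of hyperbolic cotangents gives

$$P_j'\le\frac j2\Big(P_j+\sum_{0<a<j}P_aP_{j-a}\Big),\qquad P_j(0)\le1.$$

Let $c_j=j^{j-1}/j!$, so that $1\le c_j\le e^j$. By Abel's identity $\sum_{0<a<j}c_ac_{j-a}=2(j-1)c_j/j$, the functions $c_je^{jt/2}(1+t)^{j-1}$ satisfy these differential relations with equality. By induction on $j$ they dominate $P_j$. Taking $j$th roots and letting $j\to\infty$ yields $X_m(t)\le t/2+1+\log(1+t)$. ∎

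LEMMA 3. *If $\tau$ exceeds an absolute constant, then $\log\operatorname{cond}(Y_\tau)\le\tau+4\sqrt\tau$ with probability at least $1/2$.*

PROOF. Take $H=I$ and $X(0)=\xi(0)$ in Lemma 2. Itô's formula and the monotonicity of $\nabla V$ give $\mathbb E\|\xi(\tau)-X(\tau)\|^2\le2\tau$. Hence $\xi_m-\xi_1\le X_m-X_1+\sqrt{8\tau}$ with probability at least $1/2$. Now apply Lemma 2, noting that $X_m(0)-X_1(0)\le\log2$. ∎

The next lemma says that, except with very small probability, the spectrum is both widely spread and free of tight clusters.

LEMMA 4. *Let $0<h\le\tau/2$ and $s\ge m$. Put*

$$V_0=\frac{\pi^2m^2}{6(\tau-h)},\qquad\delta_0=\frac hm\,e^{-s/m}.$$

*For every fixed $H$, with probability at least $1-2e^{-s}$, there are $y\in\mathcal C$ and a vector $X$ with gaps at least $\tau/m$ such that*

$$V(y)+\frac{\|\xi(\tau)-y\|^2}{2\delta_0}\le V_0+\frac{18\tau s}{h},\tag{5}$$

$$\|\xi(\tau)-X\|^2\le\frac{48\tau s}{m}+7m.\tag{6}$$

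PROOF. Condition on $Y_0$. For a smooth function $\Psi(t,\xi)$ define

$$\mathcal D\Psi=\partial_t\Psi+\Big(v-\frac{\nabla V}m\Big)^{\mathrm T}\nabla\Psi+\frac{\Delta\Psi+\|\nabla\Psi\|^2}{m}.$$

If $\mathcal D\Psi\le k(t)$, then $\exp(\Psi-\int k\,dt)$ is a nonnegative local supermartingale, and hence a supermartingale. We use this on two time intervals.

Let $t_0=\tau-h$. On $[0,t_0]$, let $X$ be the solution in Lemma 2 with $X(0)=\xi(0)$, and put $z=\xi-X$. For $\Psi=m\|z\|^2/(4(t+t_0))$, monotonicity of $\nabla V$ gives $\mathcal D\Psi\le m/(2(t+t_0))$. By Markov's inequality, with probability at least $1-e^{-s}$,

$$m\|z(t_0)\|^2\le8t_0(s+m)\le16\tau s.\tag{7}$$

For $t=t_0+\sigma$ with $0\le\sigma\le h$, continue $X$ by $X(t)=X(t_0)+\sigma v$. Its gaps are still at least $t/m$, so $V(X)\le V_0$ by (4). Put $\delta=\delta_0+(h-\sigma)/m$ and introduce the Moreau envelope

$$W(t,\xi)=\min_{y\in\mathcal C}\Big\{V(y)+\frac{\|\xi-y\|^2}{2\delta}\Big\}.$$

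The minimizer satisfies $y+\delta\nabla V(y)=\xi$. Thus $W$ is smooth and $\nabla W=\nabla V(y)=(\xi-y)/\delta$. We have

$$0\le W\le V(\xi),\qquad\partial_tW=\frac{\|\nabla W\|^2}{2m},\qquad\Delta W\le\frac m\delta,\qquad v^{\mathrm T}\nabla W\le0.$$

Monotonicity of $\nabla V$ gives $\nabla V(\xi)^{\mathrm T}\nabla W\ge\|\nabla W\|^2$. Convexity gives $-\nabla V(\xi)^{\mathrm T}z\le V(X)-V(\xi)\le V_0-W$.

Now take

$$\Psi=a(W-V_0)+\tfrac12bm\|z\|^2,\qquad a=\tfrac14\log(1+\sigma/h),\qquad b=\frac1{4(h+\sigma)}.$$

Then $a'=b$ and $b'=-4b^2$, and the preceding facts give

$$\begin{aligned}\mathcal D\Psi\le{}&b(W-V_0)-\frac{a\|\nabla W\|^2}{2m}+\frac a\delta-2b^2m\|z\|^2+b(V_0-W)+bm\\&+\frac{2a^2\|\nabla W\|^2}{m}+2b^2m\|z\|^2.\end{aligned}$$

Since $a\le1/4$, this is at most $a/\delta+bm$. The integral of this bound over $[0,h]$ is at most $\frac m4\log(1+e^{s/m})+\frac m4\le s$.

On the event (7), $\Psi(t_0)\le2\tau s/h$. Hence, with conditional probability at least $1-e^{-s}$, at time $\tau$ we have

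$$\frac{\log2}{4}(W-V_0)+\frac{m\|z\|^2}{16h}\le\frac{2\tau s}h+2s\le\frac{3\tau s}h.$$

This implies (5). It also implies (6), because $W\ge0$ and $4hV_0\le7m^2$. ∎

REMARK. The second function $\Psi$ is a stochastic form of the classical regularization estimate for convex gradient flows [5]. Letting $\delta$ shrink with time resolves clusters of exponentially small width. This is needed because a polynomial of high degree can exploit such clusters.

3.2. *Polynomials that are small on a set of low energy.* Replacing each zero of $p\in\Pi_T$ by its modulus does not increase $|p|$ on $(0,\infty)$. We may therefore restrict attention to nonconstant polynomials

$$p(\lambda)=\prod_l(1-\lambda e^{-r_l}),\qquad r_l\in\mathbf R,\tag{8}$$

with at most $T$ factors. The set

$$E=\{x\in\mathbf R:|p(e^x)|\le1/2\}$$

is compact and has at most $2T$ boundary points. Since $\log|1-e^x|=x_+-\varphi(x)$,

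$$\log2+\sum_l(x-r_l)_+\le\sum_l\varphi(x-r_l)\qquad(x\in E).\tag{9}$$

All measures below are positive and have bounded densities. The *energy* of $\mu$ is

$$I(\mu)=\iint\varphi(x-x')\,d\mu(x)\,d\mu(x').$$

We need two estimates. The first produces the exponent $1/2$.

LEMMA 5. *If $\mu$ is supported in $E$, then*

$$\mu(\mathbf R)^2\le\frac6{\pi^2}(\log T+C)\,I(\mu).$$

PROOF. On the upper half-plane let $F(\lambda)=\log2+\sum_l\operatorname{Log}(1-\lambda e^{-r_l})$. Its derivative $\sum_l(\lambda-e^{r_l})^{-1}$ has negative imaginary part. Integrating along segments shows that $F$ is injective. Its image lies in the strip $-\pi T<\operatorname{Im}\zeta<0$.

Define $\Psi(\zeta)=1$ for $\operatorname{Re}\zeta\le0$, and otherwise

$$\Psi(\zeta)=1-\min\Big\{1,\frac{|\zeta|}{\log2}\Big\}\Big(1-\frac2\pi|\arg\zeta|\Big).$$

The Dirichlet integral of $\Psi$ over the strip is at most $(2/\pi)\log T+C$. Indeed, the quarter annulus $\log2\le|\zeta|\le\pi T$ contributes $(2/\pi)\log(\pi T/\log2)$, and the remainder contributes a bounded amount.

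Put $\psi(x,\theta)=\Psi(F(e^{x+i\theta}))$ for $0<\theta<\pi$. By conformal invariance and injectivity, its Dirichlet integral obeys the same bound. It extends continuously to the boundary, with $\psi(x,\pi)=0$ for all $x$ and $\psi(x,0)=1$ on $E$. It is square integrable, being $O(e^x)$ as $x\to-\infty$ and $O(1/x)$ as $x\to+\infty$.

Take the Fourier transform in $x$, and minimize the Dirichlet integral at each frequency subject to the boundary values. This gives

$$\frac1{2\pi}\int\omega\coth(\pi\omega)\,|\widehat\psi(\omega,0)|^2d\omega\le\frac2\pi\log T+C.$$

Since $\mu(\mathbf R)=\int\psi(x,0)\,d\mu$, Parseval's identity and the Cauchy–Schwarz inequality yield

$$\mu(\mathbf R)^2\le\Big(\frac2\pi\log T+C\Big)\frac1{2\pi}\int\frac{\tanh\pi\omega}{\omega}\,|\widehat\mu(\omega)|^2d\omega.$$

Finally, $\widehat\varphi(\omega)=\sum_{n\ge1}2/(n^2+\omega^2)$, and the partial fraction expansion of $\tanh$ gives

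$$\frac{\tanh\pi\omega}{\omega}=\frac2\pi\sum_{n\ge1}\Big(\frac4{n^2+4\omega^2}-\frac1{n^2+\omega^2}\Big)\le\frac3\pi\,\widehat\varphi(\omega).$$

The result follows because $I(\mu)=(2\pi)^{-1}\int\widehat\varphi\,|\widehat\mu|^2d\omega$. ∎

REMARK. This is the length–area method [1], and the exponent has the same origin as in Wiman's theorem on entire functions of order less than $1/2$. For earlier uses of potential theory in the analysis of Krylov methods, see [10] and [2].

The second estimate handles small $T$.

LEMMA 6. *Let $N\ge2+2\log_2(T+1)$ and $\ell\ge10$. Let $\mu_1,\dots,\mu_N$ be probability measures supported in $E$, each support lying at least $\ell$ to the right of the preceding one. Then*

$$\sum_jI(\mu_j)\ge N\ell/64.$$

PROOF. Choose an infinite sequence $a_1,a_2,\dots$ with $a_{j+1}-a_j\ge\ell$ and

$$\operatorname{supp}\mu_j\subset[a_j+\ell/2,\ a_{j+1}-\ell/2]\qquad(j\le N).$$

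Put $z_j=1+\#\{l:r_l\le a_j\}$, so that $1\le z_j\le T+1$. Call $j\le N$ *regular* if $z_{j+i}\le2^iz_j$ for all $i\ge1$. Proceeding from the left, we can cover the irregular indices by disjoint intervals $[j,j+i)$ with $z_{j+i}>2^iz_j$. So there are at most $\log_2(T+1)$ of them.

Let $j$ be regular and $x\in\operatorname{supp}\mu_j$. Call $r_l$ *near* if it lies in $(a_j,a_{j+1}]$. There are at most $z_j$ near zeros. The others contribute at most

$$z_j\Big(\varphi(\ell/2)+\sum_{i\ge1}2^{i+1}\varphi\big((i-\tfrac12)\ell\big)\Big)\le z_j/2$$

to the right side of (9).

If $z_j=1$, then (9) forces a near zero to exist, and so $z_{j+1}\ge2$. Hence all regular indices but at most one have $z_j\ge2$. There are at least $N/2$ such indices. For each of them, (9) gives

$$\sum_{\text{near}}\varphi(x-r_l)\ge\frac{(z_j-1)\ell}2-\frac{z_j}2\ge\frac{z_j\ell}8.\tag{10}$$

Let $\nu$ be the restriction of $\mu_j$ to the closed set where $\varphi*\mu_j\le2I(\mu_j)$. Its mass is at least $1/2$. The function $\varphi*\nu$ is continuous, is convex on each interval outside the support of $\nu$, and vanishes at infinity. It is therefore at most $2I(\mu_j)$ everywhere.

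Integrating (10) against $\nu$ gives $2z_jI(\mu_j)\ge z_j\ell/16$. Thus $I(\mu_j)\ge\ell/32$ for at least $N/2$ indices. ∎

3.3. *The lower bound.* We prove a statement that tolerates a fixed fraction of exceptional eigenvalues. This will let us treat random starting points in Section 5.

THEOREM 7. *For every $\alpha\in(0,1/2)$ there are $c,\gamma,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $2\le T\le\min\{\kappa^\alpha,\gamma m\}$. There is a random matrix $M\in\mathcal M$ such that, for every fixed positive definite $H$, the event*

$$\text{some }p\in\Pi_T\text{ has }|p|\le1/2\text{ at all but at most }\gamma m\text{ eigenvalues of }H^{-1}M\tag{11}$$

*has probability at most $4\exp(-c\,m^2\log\kappa/(\log T)^2)$.*

PROOF. Put $\tau=\log\kappa-4\sqrt{\log\kappa}$ and $\Lambda=\log T$. For large $\kappa$ we have $\Lambda\le\frac12\log\kappa\le\tau$. Let $M=Y_\tau/\lambda_{\min}(Y_\tau)$, conditioned on $\operatorname{cond}(Y_\tau)\le\kappa$. By Lemma 3 the conditioning at most doubles probabilities. The scaling does not affect (11).

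We shall choose, in this order, small constants $\varepsilon\le1/4$, $\beta$, $c_0$, a large integer $w$, a small $\gamma$, and a large $\kappa_0$. Put

$$h=\varepsilon\tau,\qquad s=c_0m^2\tau/\Lambda^2.$$

We have $m\ge2/\gamma$ and $\Lambda\le\log m$. So by taking $\gamma$ small we can make $m/\Lambda$ and $s/(m\tau)$ as large as we wish. In particular $s\ge m$.

By Lemma 4, it suffices to show that (5), (6), and (11) cannot hold together; the theorem then follows with $c=c_0/2$. Suppose that they do, with $p$ of the form (8), and write $\xi=\xi(\tau)$.

*A measure on $E$.* Let $\overline W=V_0+18s/\varepsilon$ be the right side of (5). Since $\Lambda\le\tau$, we have $\overline W\le C_1s$, where $C_1=3/c_0+18/\varepsilon$. By (5),

$$V(y)\le\overline W,\qquad|\xi_i-y_i|\le\varrho:=(2\delta_0\overline W)^{1/2}.$$

Here $\varrho^2\le2C_1\tau(s/m)e^{-s/m}$. Since $s/(m\tau)$ is large, it follows that

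$$\varphi(4\varrho)\ge-\log(4\varrho)\ge s/(4m).$$

Put $V_d=\sum_i\varphi(y_{i+d}-y_i)$. These numbers are nonincreasing in $d$ and sum to $V(y)$, so $V_d\le\overline W/d$.

Call an index $i\le m-w$ *good* if $[\xi_i,\xi_{i+w}]\subset E$ and $y_{i+w}-y_i\ge4\varrho$. The first condition fails only if $\xi_i\notin E$ or $[\xi_i,\xi_{i+w})$ contains a boundary point of $E$. This accounts for at most $\gamma m+2wT$ indices. The second condition fails for at most $V_w/\varphi(4\varrho)\le4C_1m/w$ indices. With $w\ge8C_1/\varepsilon$ and $\gamma$ small, at least $(1-\varepsilon)m$ indices are good.

For good $i$, let $J_i$ be the middle half of $[y_i,y_{i+w}]$. Then $J_i\subset[\xi_i,\xi_{i+w}]\subset E$. Let $\mu$ be the sum of the uniform probability measures on these intervals.

*Its energy.* Let $x$ and $x'$ be independent and uniform on $J_i$ and $J_{i+d}$, where $d\ge0$. Put $L=y_{i+d+w}-y_i$. Either one of the two intervals has length at least $L/4$, or they are at least $L/4$ apart. In both cases $\mathbb E\log(L/|x-x'|)\le C$. Since $\varphi(r)+\log r$ is increasing,

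$$\mathbb E\,\varphi(x-x')\le\varphi(y_{i+d+w}-y_i)+C.$$

If $d>w$ we also have $\varphi(x-x')\le\varphi(y_{i+d}-y_{i+w})$. Use the first bound for $d<d_0=w+2w^2$ and the second otherwise:

$$I(\mu)\le2\sum_{0\le d<d_0}(V_{d+w}+Cm)+2\sum_{d\ge d_0}V_{d-w}.$$

Only $2w$ of the terms $V_d$ occur in both sums, and each of these is at most $\overline W/(2w^2)$. Hence $I(\mu)\le2(1+1/w)\overline W+Cw^2m$. Since $1/w\le\varepsilon$ and $Cw^2m\le s$,

$$I(\mu)\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\pi^2m^2}{3\tau}+\frac{50s}{\varepsilon}.\tag{12}$$

*The case $\Lambda\ge\beta\tau$.* Here $s\le c_0m^2/(\beta^2\tau)$. Lemma 5 and (12) give

$$\Lambda+C\ge\frac{\pi^2}{6}(1-\varepsilon)^2\Big[\frac{\pi^2(1+\varepsilon)}{3(1-\varepsilon)}+\frac{50c_0}{\varepsilon\beta^2}\Big]^{-1}\tau.$$

With $\varepsilon$ and then $c_0$ small, the coefficient of $\tau$ exceeds $(\alpha+1/2)/2$. For large $\kappa$ this contradicts $\Lambda\le\alpha\log\kappa$.

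*The case $\Lambda<\beta\tau$.* Put

$$N=\lceil2+2\log_2(T+1)\rceil\le10\Lambda,\qquad\ell=\frac{\tau}{8N}\ge\frac{\tau}{80\Lambda}.$$

For small $\beta$ we have $\ell\ge10$. By (6),

$$\|\xi-X\|^2\le6400(48c_0+7\beta^2)\,m\ell^2.$$

So for small $\beta$ and $c_0$, at most $m/8$ indices have $|\xi_i-X_i|>\ell/8$. Discard a good $i$ if $i$ or $i+w$ is such an index. At least $m/2$ good indices remain.

From the remaining indices, taken in order, form $2N$ consecutive groups of $n_0=\lfloor m/(4N)\rfloor$ each, and keep every second group. If $i<i'$ belong to different kept groups, then

$$\xi_{i'}-\xi_{i+w}\ge(n_0-w)\tau/m-\ell/4\ge\ell,$$

because $m/N$ is large. Lemma 6 therefore applies to the $N$ corresponding parts of $\mu$, each divided by $n_0$. Since $\varphi\ge0$,

$$I(\mu)\ge n_0^2N\ell/64\ge10^{-7}m^2\tau/\Lambda^2.$$

But (12) gives $I(\mu)\le(6\beta^2+50c_0/\varepsilon)\,m^2\tau/\Lambda^2$. For small $\beta$ and $c_0$ this is a contradiction. ∎

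**4. A matching preconditioner.** Our preconditioner is block diagonal in a random basis. Its blocks are the rounded pivots of a block Cholesky factorization, multiplied by rapidly increasing scalars. Schur complements are used to cluster the spectra of saddle point matrices in [15]. The range-finding step in the next proof follows [12].

We use two standard facts about Gaussian matrices whose entries are independent with mean zero and variance $1/b$. First, if $\Omega$ is $m$-by-$b$ and $R\succeq0$ is fixed, then with probability at least $1-2e^{-b}$,

$$\Big\|\Omega^{\mathrm T}R\Omega-\frac{\operatorname{tr}R}{b}I\Big\|\le C\Big(\sqrt{\|R\|\operatorname{tr}R/b}+\|R\|\Big).\tag{13}$$

This is Bernstein's inequality applied on a net of the unit sphere of $\mathbf R^b$, as in [18, Section 4.6]. Second, if $K$ is a large enough integer, a $Kb$-by-$2Kb$ matrix has least singular value at least $1$ with probability at least $1-e^{-b}$ [8, Theorem II.13].

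LEMMA 8. *There are absolute constants $D$ and $m_0$ with the following property. Let $m\ge m_0$, $\kappa\ge2$, and $2\le q\le\log m$. There is a set of at most $Cm^2\log\kappa$ nonsingular matrices $U=(U_1,\dots,U_q)$, each block having at most $Cm/q$ columns, such that every $M\in\mathcal M$ admits a $U$ in the set and powers of two*

$$Cq\kappa\ge u_0\ge u_1\ge\dots\ge u_{q+D-1}\ge1$$

*for which the blocks of the upper triangular Cholesky factor $\Gamma$ of $U^{\mathrm T}MU$ satisfy*

$$\|\Gamma_{ij}\|^2\le Cu_{i-1}\quad(i\le j),\qquad\|\Gamma_{jj}^{-1}\|^2\le C/u_{j+D-1}.\tag{14}$$

PROOF. Let $K$ be a large absolute integer. Put $D=2K$ and $b=\lfloor m/(q+D)\rfloor$. Take independent $m$-by-$b$ Gaussian matrices $\Omega_1,\Omega_2,\dots$ as above. Put $U_j=\Omega_j$ for $j<q$, and let $U_q$ be an orthonormal basis for the orthogonal complement of their columns.

First fix $M$. Define matrices $R_0=M\succeq R_1\succeq\cdots$ by

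$$x^{\mathrm T}R_ix=\min_y\|x-(\Omega_1,\dots,\Omega_i)y\|_M^2.$$

Put $u_i=\|R_i\|+\operatorname{tr}R_i/b$ for $i\le q+D-2$, and $u_{q+D-1}=1$. If $x$ is orthogonal to the columns of $\Omega_1,\dots,\Omega_i$, then $x^{\mathrm T}R_ix\ge\|x\|^2$. Hence $u_i\ge1$. Also $u_0\le Cq\kappa$.

Block elimination gives

$$U_j^{\mathrm T}R_{i-1}U_j=\sum_{l=i}^j\Gamma_{lj}^{\mathrm T}\Gamma_{lj}.$$

It therefore suffices to obtain

$$U_j^{\mathrm T}R_{i-1}U_j\preceq Cu_{i-1}I\quad(i\le j),\qquad U_j^{\mathrm T}R_{j-1}U_j\succeq C^{-1}u_{j+D-1}I.\tag{15}$$

Both bounds are immediate for $j=q$. For $j<q$, the first follows from (13), since $\Omega_j$ is independent of $R_{i-1}$.

For the second, let $\lambda$ be the $Kb$th largest eigenvalue of $R=R_{j-1}$. Form $\overline R\preceq R$ by lowering all larger eigenvalues to $\lambda$. Put $\theta=\operatorname{tr}\overline R/b\ge K\lambda$. For large $K$, (13) applied to $\overline R$ gives $\Omega_j^{\mathrm T}R\Omega_j\succeq\frac12\theta I$. It remains to show that $u_{j+D-1}\le C\theta$.

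Write $(\Omega_j,\dots,\Omega_{j+D-1})$ in an eigenbasis of $R$. Let $\Omega'$ consist of the $Kb$ rows belonging to the largest eigenvalues, and let $\Omega''$ consist of the other rows. Let $R''$ be the part of $R$ corresponding to $\Omega''$. Then $\|R''\|\le\theta$ and $\operatorname{tr}R''\le b\theta$. The two Gaussian facts give

$$\|(\Omega')^+\|\le1,\qquad\|(R'')^{1/2}\Omega''\|^2\le C\theta.$$

Use $(\Omega')^+$ to cancel the first $Kb$ coordinates in the minimization defining $R_{j+D-1}$. This shows that $R_{j+D-1}\preceq Q^{\mathrm T}Q$, where

$$Q=(R'')^{1/2}\big(-\Omega''(\Omega')^+,\ I\big).$$

We have $\|Q\|^2\le C\theta$. The first block of $Q$ has $Kb$ columns, so $\|Q\|_F^2\le Cb\theta$. Thus $u_{j+D-1}\le C\theta$.

We have used $O(q^2)$ events, each failing with probability $O(e^{-b})$. So (15) holds with probability at least $1/2$ when $m\ge m_0$.

Now take a $1/2$-net of $\mathcal M$ in the spectral norm, with at most $(C\kappa)^{m^2}$ points. With positive probability, $Cm^2\log\kappa$ independent draws include a successful one for every point of the net. Each $M$ satisfies $M'/2\preceq M\preceq2M'$ for some net point $M'$, and the $R_i$ are monotone in $M$. So (15) carries over to $M$, with the $u_i$ of $M'$. Rounding these up to powers of two changes only $C$. ∎

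LEMMA 9. *Let $0<\delta\le1/2$ and $L=\log(1/\delta)$. Let $\nu_1,\dots,\nu_q$ be positive, with $g_i=\log(\nu_{i+1}/\nu_i)\ge\log2$. There is a polynomial $p$ with $p(0)=1$ and degree at most $2\prod_{i<q}(3+2g_i/L)$ such that $|p(\lambda)|\le1/2$ whenever $|\lambda/\nu_j-1|\le\delta$ for some $j$.*

PROOF. Take $p(\lambda)=\prod_j(1-\lambda/\nu_j)^{d_j}$, where

$$d_j=1+\lceil2A_j/L\rceil,\qquad A_j=\sum_{i<j}d_i\log(\nu_j/\nu_i).$$

Suppose $|\lambda/\nu_j-1|\le\delta$. Then $|1-\lambda/\nu_i|$ is at most $1$ for $i>j$, and at most $(\nu_j/\nu_i)^2$ for $i<j$. Hence $|p(\lambda)|\le e^{2A_j}\delta^{d_j}\le\delta$.

Put $D_j=d_1+\dots+d_j$ and $Q_j=1+D_{j-1}+A_j/L$. Then $Q_1=1$, $D_j\le2Q_j$, and $A_{j+1}=A_j+g_jD_j$. Therefore $Q_{j+1}\le(3+2g_j/L)Q_j$, which bounds the degree $D_q$. ∎

THEOREM 10. *If $2\le T\le\min\{\sqrt\kappa,m\}$, then $S(m,\kappa,T)\le Cm^2\log\kappa/(\log T)^2$.*

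PROOF. A $1/2$-net of $\mathcal M$ solves every $M$ in one step, with $p(\lambda)=1-\lambda$. This settles the case of bounded $T$. We may therefore assume that $T$, and hence $m$, is large.

Apply Lemma 8, with $q$ to be chosen below. Let $\rho=C_2\kappa^{1/q}$, where $C_2$ is a large absolute constant, and put

$$\rho_i=\rho^{\,i}\,(u_{i-1}u_i\cdots u_{i+D-1})^{-1/2}.$$

Since the $u_l$ are nonincreasing,

$$\rho_i/\rho_j\le\rho^{\,i-j}(u_{j+D-1}/u_{i-1})^{1/2}\qquad(i<j).\tag{16}$$

By (14), $\Gamma_{jj}$ lies in a spectral norm ball of radius $Cu_{j-1}^{1/2}$. Round it to a point $\widetilde\Gamma_j$ of a net of this ball with mesh $u_{j+D-1}^{1/2}/(C\rho)$, fine enough that $\|\Gamma_{jj}\widetilde\Gamma_j^{-1}-I\|\le1/\rho$. Define

$$F=\operatorname{diag}(\rho_j\widetilde\Gamma_j),\qquad H=U^{-\mathrm T}F^{\mathrm T}FU^{-1}.$$

The eigenvalues of $H^{-1}M$ are the squared singular values of

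$$\Gamma F^{-1}=\operatorname{diag}(\rho_i^{-1}I)\,N,\qquad N_{ij}=(\rho_i/\rho_j)\,\Gamma_{ij}\widetilde\Gamma_j^{-1}.$$

By (14) and (16), $\|N_{ij}\|\le C\rho^{\,i-j}$ for $i<j$. Summing over block diagonals gives $\|N-I\|\le C/\rho$. Thus, for large $C_2$, every eigenvalue lies within relative distance $\delta=\rho^{-1/2}$ of some $\rho_i^{-2}$.

The logarithmic gaps between these centers are $2\log\rho+\log(u_{i-1}/u_{i+D})$. Their sum is at most

$$2q\log\rho+(D+1)\log u_0\le Cq\log\rho.$$

By Lemma 9 and the inequality $3+2x\le3e^x$, the matrix $H$ solves $M$ in $C_3^{\,q}$ steps, where $C_3\ge e$ is absolute. Take $q=\lfloor\log T/\log C_3\rfloor$. Then $2\le q\le\min\{\log m,\log\kappa\}$.

It remains to count bits. By the usual volume bound for nets, the matrices $\widetilde\Gamma_j$ require at most

$$C\frac{m^2}{q^2}\sum_{j=1}^q\log\Big(C\rho\sqrt{u_{j-1}/u_{j+D-1}}\Big)\le C\frac{m^2\log\rho}{q}\le C\frac{m^2\log\kappa}{q^2}$$

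bits. Specifying $U$ and the $u_i$ takes $O(\log m+q\log(q+\log\kappa))$ further bits. This is within the same bound because $q\le\log m$. ∎

**5. An application.** We now combine the two bounds and return to the methods of Section 2.

THEOREM 11. *For every $\alpha\in(0,1/2)$ there are $c,\gamma,\kappa_0>0$ such that* (1) *holds whenever $\kappa\ge\kappa_0$ and $2\le T\le\min\{\kappa^\alpha,\gamma m\}$.*

PROOF. The upper bound is Theorem 10. For the lower bound, sum the probability in Theorem 7 over the library. After decreasing $c$ and $\gamma$, the sum is less than one whenever $\log_2|\mathcal H|\le c\,m^2\log\kappa/(\log T)^2$. Then some $M\in\mathcal M$ violates (11) for every $H\in\mathcal H$. ∎

5.1. *The Coleman–Conn method and its relatives.* With linear constraints, a fixed basis $Z$, and a feasible start, the normal steps of the Coleman–Conn algorithm vanish. The algorithm, as stated in [6, Section 4.1], then reduces to BFGS or DFP in the variable $e$, and so it is invariant. The next result bounds from below the time before fast convergence can begin.

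COROLLARY 12. *Let $\alpha,\kappa,T,m$, and $c$ be as in Theorem 11. Let* (A₂) *and* (A₃) *hold, with*

$$\log_2|\mathcal H|\le c\,m^2\log\kappa/(\log T)^2.$$

*There is a quadratic program satisfying* (A₁) *such that, for every $H\in\mathcal H$ and every invariant method:*

(i) *there are starting points arbitrarily close to the solution for which $\|e_k\|_M>\frac12\|e_0\|_M$ for all $k\le T$;*

(ii) *if the direction of $M^{1/2}e_0$ is uniformly random, then with probability at least $1-2e^{-\theta m}$ we have $\|e_k\|_M\ge\theta\|e_0\|_M$ for all $k\le T$. Here $\theta>0$ depends only on $\alpha$.*

PROOF. Take the matrix $M$ from the preceding proof as the reduced Hessian. Part (i) follows from Lemma 1, (2), and scaling.

For (ii), we may take the coordinates $\zeta_i$ of $e_0$, in an $M$-orthonormal eigenbasis of $H^{-1}M$, to be independent standard Gaussians. By Chernoff bounds, except with probability $2e^{-\theta m}$, we have $\sum\zeta_i^2\le2m$ and at most $\gamma m/2$ indices satisfy $|\zeta_i|\le\gamma/4$. Every $p\in\Pi_T$ exceeds $1/2$ in modulus at more than $\gamma m$ eigenvalues. Hence

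$$\sum_ip(\lambda_i)^2\zeta_i^2\ge\frac{\gamma^3m}{128}\ge\frac{\gamma^3}{256}\sum_i\zeta_i^2.$$

Lemma 1 completes the proof. ∎

5.2. *Concluding remarks.* (1) Reducing the condition number costs more than reducing the iteration count. If $\operatorname{cond}(H^{-1}M)\le\kappa^{2\alpha}$, then $\|\xi-X\|^2$ in Lemma 4 is at least a constant multiple of $m\tau^2$, for large $m$ and $\kappa$. By (6), a library achieving this for all $M$ needs on the order of $m^2\log\kappa$ bits. When $\kappa^\alpha\le m$, Theorem 10 obtains the same iteration count, $\kappa^\alpha$, with fewer bits by a factor of order $(\log\kappa)^2$.

(2) The lower bound concerns one positive definite matrix $H$, together with any invariant updating of it. It does not cover nonsymmetric or indefinite preconditioners, or methods that switch among unrelated preconditioners. It is a worst-case statement about dense matrices. If a preconditioner reads entries of $M$, as symmetric Gauss–Seidel does, those entries count toward its storage.

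(3) Theorem 10 measures information only. The bases $U$ and the nets are fixed in advance and are not charged to the storage. We make no claim about the cost of finding or applying $H$, or about its behavior under rounding errors.
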